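# Minimax estimation of marginal structural models with stabilized weights in sequentially randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient of a misspecified marginal structural model depends on a distribution over treatment sequences. Root-$n$ theory for time-varying treatments takes this distribution as given, whereas stabilized weights use the unknown marginal law of treatment. We determine the cost of that choice in trials with a known protocol, bounded outcomes, cumulative weights bounded above and below, and a regular working model.

For every such protocol on finite alphabets, we find the minimax risk up to constants that depend only on the weight and regularity bounds. The lower bound holds for every estimand that equals the model coefficient when the model is correct and the ordinary regression coefficient when there is no confounding. For an explicit family of protocols with $K$ treatment levels, the minimax mean squared error has order
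$$n^{-1}+\sum_t\omega_t^2\min\{\rho^2,K^{t-1}/n^2\}.$$
Here $\omega_t$ measures how strongly assignment at visit $t$ responds to the current covariate, and $\rho$ bounds the misspecification.

With continuous treatments and no smoothness, none of these estimands is uniformly consistently estimable once the protocol responds to a post-baseline covariate. For smooth protocols and polynomial features, we also obtain the exact Hölder rate for the stabilized-weight estimand.

## 1 Introduction

Marginal structural models summarize the effect of a treatment sequence $\bar a=(a_1,\ldots,a_\tau)$ through a low-dimensional model for the mean counterfactual outcome $\theta(\bar a)$ (Robins et al., 2000). Such a model is seldom exactly right, so its coefficient is often defined by projecting $\theta$ under a distribution $\Lambda$ on treatment sequences (Neugebauer and van der Laan, 2007). For a user-given $\Lambda$, Martin et al. (2024) construct an estimator that handles multi-valued and continuous treatments and is root-$n$ consistent under product-rate conditions. Fixing $\Lambda$ in advance has two drawbacks.

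First, it departs from common practice. The numerator of the usual stabilized weights is the marginal law of treatment, which is unknown. The simulation of Martin et al. also chooses $\Lambda$ to approximate that law.

Second, the estimand need not agree with ordinary regression when no adjustment is needed. Even if no covariate affects the outcome, the projection under a fixed $\Lambda$ generally differs from the regression of outcome on treatment. Stabilized weights remove this discrepancy.

This article determines how far root-$n$ estimation extends when these drawbacks are removed. We work in a sequentially randomized trial, where the treatment mechanism is known and the problem with fixed $\Lambda$ is easy. Under the boundedness and regularity assumptions of §2, we obtain three results.

1. For every protocol on finite alphabets, we characterize the minimax risk of the stabilized-weight estimand at every sample size and level of misspecification. With $K$ treatment levels and a fixed level of misspecification, the hardest protocols allow consistency exactly when $n\gg K^{(\tau-1)/2}$. They allow the root-$n$ rate exactly when $n\gtrsim K^{\tau-1}$.
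2. Changing the estimand does not help. The same lower bound applies to any estimand that is right under a correct model and reduces to ordinary regression without confounding.
3. For continuous treatments we find the minimax risk without smoothness. For smooth protocols and polynomial features we also find the Hölder rate. Its effective dimension is the number of treatments given before the last covariate that the protocol uses.

The closest work on this estimand concerns one time point. Kennedy et al. (2017) derive the influence function of the dose-response curve averaged over the treatment law. Ai et al. (2021) study efficient estimation with stabilized weights, and Bonvini et al. (2022) use U-statistic estimating equations. The difficulty found here is absent at one time point, because it requires a treatment that affects a later covariate.

Recent minimax results treat many covariate categories (Zeng et al., 2024; Tan and Syrgkanis, 2026), many treatments (Kramer et al., 2026), and black-box nuisance estimates (Jin and Syrgkanis, 2025). Their causal examples involve a single treatment decision and an unknown propensity score. For standard effects, knowing the propensity score restores the root-$n$ rate without smoothness (Robins and Ritov, 1997). We show that this fails for the stabilized-weight estimand, for which we know of no earlier longitudinal lower bound.

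Our methods draw on the theory of quadratic functionals. The shape of the Hölder rate and the projection estimator come from Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Robins et al. (2009). Ritov and Bickel (1990) showed that finite information bounds can be unattainable. Zeng et al. (2024) obtain upper bounds of the form $1/n+M/n^2$ for other estimands with $M$ categories. Matching an estimator to a lower bound by convex duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our telescoping kernel adapts augmented weighting for monotone missing data (Robins et al., 1995).

## 2 Notation and statement of the problem

We observe $n\ge4$ independent copies of $Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)$, with covariates $L_t$, treatments $A_t$ and outcome $Y\in[0,1]$. Overbars denote histories. The *protocol* consists of the known assignment densities $g_t$, and we write
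$$g(\bar a_t\,\|\,\bar l_t)=\prod_{u\le t}g_u(a_u\mid\bar a_{u-1},\bar l_u).$$

Each subject has potential outcomes $Y(\bar a)$ and a *response map* $\sigma=(\sigma_1,\ldots,\sigma_\tau)$. Here $\sigma_t(\bar a_{t-1})$ is the covariate at visit $t$ under treatments $\bar a_{t-1}$, and $\sigma(\bar a)$ denotes the whole covariate path. The joint law of these objects is unrestricted. Given them, $\bar A$ has density $g(\bar a\|\sigma(\bar a))$, and we observe $\bar L=\sigma(\bar A)$ and $Y=Y(\bar A)$.

Let $\theta(\bar a)=E[Y(\bar a)]$, and let $p$ be the marginal density of $\bar A$. We omit baseline effect modifiers.

**Assumption 1 (Bounded weights).** There are a known positive probability density $\lambda$ and a constant $\kappa$ such that, for all $\bar a,\bar l$,
$$G(\bar a,\bar l):=g(\bar a\|\bar l)/\lambda(\bar a)\in[1/\kappa,\kappa].$$

Integrating out later treatments gives the same bounds for $g(\bar a_t\|\bar l_t)/\lambda(\bar a_t)$. We abbreviate $f(\bar a,\sigma(\bar a))$ to $f(\bar a,\sigma)$. For bounded $h$, randomization gives
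$$p(\bar a)=\lambda(\bar a)E[G(\bar a,\sigma)],\qquad E\Big[\frac{h(\bar A)}{G}\Big]=\int h\,d\lambda,\qquad E\Big[\frac{Yh(\bar A)}{G}\Big]=\int\theta h\,d\lambda.\tag{1}$$

The working model is $m_\gamma(\bar a)=m(\gamma\cdot\phi(\bar a))$, with $\gamma$ in a closed ball $\mathcal B\subset\mathbb R^d$.

**Assumption 2 (Regular working model).** For a constant $C_0\ge1$:

- The first coordinate of $\phi$ is one, $|\phi|\le C_0$, and $\Sigma=\int\phi\phi^\top d\lambda\succeq I/C_0$.
- The ball has radius in $[1/C_0,C_0]$, and its center $\beta_0$ satisfies $m_{\beta_0}\equiv1/2$.
- The function $m$ is infinitely differentiable, and $m'(\gamma\cdot\phi)\in[1/C_0,C_0]$ for $\gamma\in\mathcal B$.

This allows linear, logistic and log-linear models. Except in Theorem 4, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$ and $C_0$.

**Definition 1 (Stabilized-weight estimand).** The parameter $\beta=\beta(P)$ solves
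$$E[\{\theta(\bar A)-m_\beta(\bar A)\}\phi(\bar A)]=0.\tag{2}$$
For $0<\rho\le1/2$, let $\mathcal M(\rho)$ contain the laws for which (2) has a solution in $\mathcal B$ and $\min_{\gamma\in\mathcal B}\|\theta-m_\gamma\|_\infty\le\rho$.

This is the projection of Martin et al. with $\Lambda$ set to the law of $\bar A$. The choice $\rho=1/2$ leaves misspecification unrestricted.

**Definition 2 (Coherent estimand).** A map $B$ from laws to $\mathbb R^d$ is *coherent* if:

1. $B(P)=\gamma$ whenever $\theta=m_\gamma$;
2. $B(P)$ solves $E[\{Y-m_\gamma(\bar A)\}\phi(\bar A)]=0$ in $\gamma$ whenever $Y$ is independent of $\bar L$ given $\bar A$.

We call laws of the second kind *unconfounded*. They satisfy $\theta(\bar a)=E[Y\mid\bar A=\bar a]$, so $\beta$ is coherent. Every coherent estimand agrees with $\beta$ on both kinds of law.

For a vector or scalar estimand, define
$$R_n(B,\rho)=\inf_{\hat B}\sup_{P\in\mathcal M(\rho)}\{E_P|\hat B-B(P)|^2\}^{1/2}.$$

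## 3 Inverse probability weighting and ordinary regression

Each case in Definition 2 is easy on its own. By (1), the average of $Y\phi/G$ estimates $\int\theta\phi\,d\lambda$ with error $O(n^{-1/2})$. This estimates the projection under $\lambda$, and hence the coefficient of a correct model. For unconfounded laws, unweighted regression has the same rate.

The information bound also suggests no difficulty. On finite alphabets, (1) makes the left side of (2) bilinear in $P$, with the bounded gradient
$$\Big\{\frac{p(\bar A)}{g(\bar A\|\bar L)}(Y-m_\beta)+\theta-m_\beta\Big\}\phi.$$

A two-visit example shows what these calculations miss. Let $A_1$ be uniform on $[0,1]$. Let $L_2,A_2\in\{-1,1\}$, with $E[A_2\mid A_1,L_2]=L_2/2$, and fit an intercept-only linear model. Let $\xi(a_1)$ take independent random signs on many short intervals. The population has two equally common types:

| Type | $L_2$ | Mean outcome |
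|---|---|---|
| 1 | $\xi(A_1)$ | $1/2+\xi(A_1)A_2/4$ |
| 2 | $1$ | $1/2\pm\xi(A_1)A_2/4$ |

With the plus sign, the law is unconfounded and a coherent estimand equals $E[Y]\approx9/16$. With the minus sign, $\theta\equiv1/2$ and it equals $1/2$. Yet the data say nothing about the sign unless two subjects have first treatments in the same interval. The next section develops this construction into a sharp bound.

## 4 Minimax theory

In §§4–6, treatments and covariates take finitely many values. Put
$$w_t=w_t(\bar a)=\lambda(\bar a_{t-1}),\qquad w_1=1.$$
A prefix $\bar a_{t-1}$, with $t\le\tau$, is *heavy* if $w_t\ge1/n$ and *light* otherwise. Let $t^*(\bar a)=\max\{t\le\tau:w_t\ge1/n\}$.

For a sequence $\pi$ of covariate transition kernels, let $E_\pi$ denote expectation under
$$\lambda(\bar a)\prod_t\pi_t(l_t\mid\bar a_{t-1},\bar l_{t-1}).$$
For a function $f(\bar a,\bar l)$, set $f_t=E_\pi[f\mid\bar A,\bar L_t]$ for $0\le t\le\tau$. This martingale conditions on the entire treatment path and reveals covariates one at a time. Define
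$$\|f\|_\pi^2=E_\pi\sum_{t=1}^\tau\frac{(f_t-f_{t-1})^2}{w_t},\qquad \|f\|_{\pi,*}^2=E_\pi\sum_{t=1}^\tau w_t(f_t-f_{t-1})^2,$$
and
$$\Delta(x)=\sup_\pi\inf_f\{E_\pi|G-f|+\|f\|_\pi/x\}.\tag{3}$$

The function $\Delta$ is determined by the protocol and $\lambda$. Its first term is the cost of ignoring part of the protocol's dependence on covariates. Its second term is the cost of learning the rest from pairs of subjects who share a treatment prefix.

**Theorem 1 (Minimax risk for every protocol).** *Under Assumptions 1 and 2, on finite alphabets,*
$$R_n(\beta,\rho)\asymp n^{-1/2}+\rho\,\Delta(n\rho).$$
*The lower bound also holds for $R_n(B,\rho)$, for every coherent $B$.*

Thus $\beta$ is, up to constants, the easiest coherent estimand. Given $\kappa$ and $C_0$, the constants do not depend on $\tau$ or the alphabet sizes.

Suppose the protocol uses only $L_1,\ldots,L_s$, and $\bar a_{s-1}$ has $M_{s-1}$ possible values. Then $\|G\|_\pi^2\le\kappa^2E_\pi[1/w_s]=\kappa^2M_{s-1}$. Taking $f=0$ or $f=G$ in (3) gives
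$$\rho\,\Delta(n\rho)\le\min\{\rho,\kappa\sqrt{M_{s-1}}/n\}.\tag{4}$$
In particular, protocols that use only baseline covariates allow the root-$n$ rate.

The lower bound rests on the following lemma, which also covers individual coefficients.

**Lemma 1 (Two-type construction).** *In the setting of Theorem 1, let $\pi$ be deterministic at heavy prefixes. Suppose*
$$|\chi|\le1,\qquad E_\pi[\chi\mid\bar A]=0,\qquad\|\chi\|_{\pi,*}\le(n\rho)^{-1}.$$
*If $E_\pi[\chi G\phi]=\delta e$ for some $\delta\ge0$ and unit vector $e$, then every coherent $B$ satisfies*
$$R_n(e\cdot B,\rho)\gtrsim n^{-1/2}+\rho\delta.$$

## 5 Construction of a rate-optimal estimator

By (1), estimating $p(\bar a)$ amounts to averaging $G(\bar a,\sigma)$ over subjects. A subject's covariates under $\bar a$ are observed only until their treatment departs from $\bar a$. We therefore use a sequence $F=(F_1,\ldots,F_\tau)$ of predictions $F_t(\bar a,\bar l_t)\in[0,\kappa]$ of $G$.

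For an observation $Z'$, let
$$I_t=\frac{\mathbf 1\{\bar A'_{t-1}=\bar a_{t-1}\}}{g(\bar A'_{t-1}\|\bar L'_{t-1})},\qquad I_1=1.$$
Evaluating each $F_t$ at $(\bar a,\bar L'_t)$, define $k=k_H+k_L$ by
$$k_H(\bar a,Z')=I_{t^*}F_{t^*},\qquad k_L(\bar a,Z')=\sum_{t>t^*}I_t(F_t-F_{t-1}).$$

The estimator splits the sample into two halves.

**Step 1.** Choose $\tilde\beta\in\mathcal B$ to minimize the distance between $\int m_\gamma\phi\,d\lambda$ and the first-half average of $Y\phi/G$.

**Step 2.** On the second half, with size $N$ and empirical law $P_N$, compute
$$\hat U=P_N[m_{\tilde\beta}\phi]+\frac1{N(N-1)}\sum_{i\ne j}\frac{\{Y_i-m_{\tilde\beta}(\bar A_i)\}\phi(\bar A_i)}{G(\bar A_i,\bar L_i)}\,k(\bar A_i,Z_j).$$

**Step 3.** Choose $\hat\beta\in\mathcal B$ to minimize $|P_N[m_\gamma\phi]-\hat U|$.

Its error is governed by
$$b(F,\sigma)=\int|G-F_\tau|(\bar a,\sigma)\,d\lambda,\qquad v(F,\sigma)=\int E[k_L(\bar a,Z')^2\mid\sigma'=\sigma]\,d\lambda,$$
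where $\sigma'$ is the response map of $Z'$.

**Proposition 1 (Risk of the estimator).** *In the setting of Theorem 1, for every $F$ and every $P\in\mathcal M(\rho)$,*
$$E|\hat\beta-\beta|^2\lesssim n^{-1}+\rho^2\max_\sigma b(F,\sigma)^2+n^{-2}\max_\sigma v(F,\sigma).$$

The proof of Theorem 1 selects $F$ by a finite convex program that does not use the data. For the following protocols, $F$ is explicit.

## 6 Illustrative protocols

Let every treatment have $K\ge2$ levels, let $L_t\in\{-1,1\}$, and take
$$g_t(a_t\mid\bar a_{t-1},\bar l_t)=\frac{1+\omega_tl_tz(a_t)}{K},\qquad\omega_t\ge0,\quad\sum_t\omega_t\le\frac12.\tag{5}$$
The score $z$ satisfies $\sum_az(a)=0$ and $1/2\le|z|\le1$. For example, it can shift probability between low and high doses. Assumption 1 holds with uniform $\lambda$ and $\kappa=2$.

**Theorem 2 (Explicit rate).** *Under (5) and Assumption 2, for every unit vector $e$,*
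$$R_n(e\cdot\beta,\rho)^2\asymp\frac1n+\sum_{t=1}^\tau\omega_t^2\min\Big\{\rho^2,\frac{K^{t-1}}{n^2}\Big\}.$$
*The lower bound holds for $e\cdot B$, for every coherent $B$.*

The result applies to slopes as well as the intercept. Taking $\omega_\tau=1/2$ gives error of order
$$n^{-1/2}+\min\{\rho,K^{(\tau-1)/2}/n\},$$
which by (4) is the worst possible with $K$ levels. This proves the thresholds stated in the introduction. Even binary treatments can require a sample size exponential in $\tau$, while the projection under uniform $\lambda$ has error $O(n^{-1/2})$ in the same trial.

## 7 Continuous treatments

Now let $A_t\in[0,1]$, let $\lambda$ be uniform, and allow arbitrary covariate spaces. Define
$$\Omega=\sup\int|G(\bar a,\sigma^+)-G(\bar a,\sigma^-)|\,d\bar a,$$
where the supremum is over measurable response maps with $\sigma_1^+=\sigma_1^-$. Thus $\Omega>0$ means that post-baseline covariates can change the law of treatment.

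**Theorem 3 (No smoothness).** *Under Assumptions 1 and 2,*
$$R_n(\beta,\rho)\asymp n^{-1/2}+\rho\Omega,$$
*and the lower bound holds for every coherent $B$. If $\Omega>0$ and $\phi$ is polynomial, then $\inf_nR_n(e\cdot B,\rho)>0$ for every unit vector $e$.*

Smoothness restores consistency. Let $s$ be the largest $t$ such that $G$ depends on $l_t$, with $s=1$ if there is none. Let $\mathcal H\subset\mathcal M(1/2)$ contain the laws for which $\theta$ and $p$ have Hölder norms at most $\ell$, of orders $\alpha_1>0$ and $\alpha_2>0$ respectively. Put $\alpha=\alpha_1+\alpha_2$.

**Theorem 4 (Hölder rate).** *Suppose Assumptions 1 and 2 hold, $\phi$ is polynomial, and each $G(\cdot,\bar l)$ is infinitely differentiable on $[0,1]^\tau$. For sufficiently large fixed $\ell$ and every unit vector $e$, the minimax root mean squared error for $e\cdot\beta$ over $\mathcal H$ has order*
$$n^{-1/2}+n^{-2\alpha/(2\alpha+s-1)}.$$
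*The constants may depend on everything except $n$. If $\alpha_1\ge\alpha_2$, the lower bound holds for every coherent estimand.*

The root-$n$ rate for $\beta$ is therefore attainable exactly when $\alpha_1+\alpha_2\ge(s-1)/2$. Neither the covariate dimension nor the treatments from visit $s$ onward enter this threshold.

## 8 Discussion

The root-$n$ guarantee of Martin et al. (2024) depends on fixing the projection distribution. In the trials considered here, it extends to a coherent estimand on finite alphabets exactly when $\rho\Delta(n\rho)=O(n^{-1/2})$. Otherwise an analyst must accept a slower rate, impose more structure, or give up one of the two properties in Definition 2.

The lower bounds also apply to any observational model that contains one of these trial models. The upper bounds use the known protocol. We have not obtained sharp constants or treated unbounded cumulative weights. The choice of $F$ uses $\rho$, and its convex program can be very large for a general protocol. When $\alpha_1<\alpha_2$, Theorem 4 leaves open whether another coherent estimand is easier than $\beta$.

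# Supplementary Material

## A Preliminary results

We use two classical facts. First, infimum and supremum can be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact (Sion, 1958). Second, the average of $h(Z_i,Z_j)$ over ordered pairs $i\ne j$ among $N$ independent copies has variance at most a universal constant times
$$\frac{E|E[h\mid Z]|^2+E|E[h\mid Z']|^2}{N}+\frac{E|h|^2}{N^2}\tag{6}$$
(Hoeffding, 1948).

Let $C_1=\kappa C_0^3$. For $\gamma,\gamma'\in\mathcal B$, integrating $m'$ along the segment between them gives
$$E[(m_\gamma-m_{\gamma'})\phi]=J(\gamma-\gamma'),\tag{7}$$
where $J$ is symmetric with eigenvalues in $[1/C_1,C_1]$. The same holds under $\lambda$.

Put $\varepsilon_0=1/(4C_0^2C_1)$, and suppose $|\theta-1/2|\le\varepsilon_0$. By (7), $(\gamma-\beta_0)\cdot E[(m_\gamma-\theta)\phi]>0$ on the boundary of $\mathcal B$. The convex function with gradient $E[(m_\gamma-\theta)\phi]$ therefore has an interior minimizer. Hence (2) has a solution in $\mathcal B$, and
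$$\beta-\beta_0=J^{-1}\psi,\qquad\psi=E[\{\theta(\bar A)-1/2\}\phi(\bar A)].\tag{8}$$

**Lemma 2 (Testing).** *Consider two priors, indexed by $\pm$, on laws with $|\theta-1/2|\le\varepsilon_0$. Suppose their mixture laws for the sample are within total variation $1/2$. Suppose also that, for a unit vector $e$ and numbers $d_+>0\ge d_-$, the prior expectations satisfy*
$$E_\pm|\psi-d_\pm e|^2\le d_+^2/(128C_1^4).$$
*Then every estimator of $e\cdot\beta$ has root mean squared error $\gtrsim d_+$ at some law in the supports.*

*Proof.* Under either prior, Markov's inequality gives $|\psi-d_\pm e|\le d_+/(4C_1^2)$ with probability at least $7/8$. On this event, (8) shows that $e\cdot(\beta-\beta_0)$ is at least $3d_+/(4C_1)$ under the plus prior, and at most $d_+/(4C_1)$ under the minus prior.

Threshold the estimator midway between these values. The two error probabilities of this test sum to at least $1/2$. Under one of the priors, the estimation error is thus at least $d_+/(4C_1)$ with probability at least $1/8$. ∎

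**The parametric bound.** Give every subject the same constant covariate path. Take Bernoulli outcomes with mean $m_\gamma$, for $\gamma=\beta_0$ or $\gamma=\beta_0+\varepsilon e/\sqrt n$. Both working models are correct, and the Kullback–Leibler divergence between the samples is $O(\varepsilon^2)$. For small constant $\varepsilon$, the same thresholding argument gives
$$R_n(e\cdot B,\rho)\gtrsim n^{-1/2}\tag{9}$$
for every coherent $B$. Under the conditions of Theorem 4, these two laws also belong to $\mathcal H$.

## B Two-type construction (Lemma 1)

*Priors.* Generate a response map $\sigma$ on the tree of treatment prefixes. At $\bar a_{t-1}$, draw $\sigma_t(\bar a_{t-1})$ from $\pi_t$, given the values at its ancestors. Use independent randomness at distinct prefixes. For an independent $\bar A\sim\lambda$, the pair $(\bar A,\sigma(\bar A))$ then has the law defining $E_\pi$.

Fix any response map $\sigma^0$. Let $\eta=\varepsilon\rho$, where $\varepsilon=\min\{\varepsilon_0,1/(7\kappa)\}$. Given $\sigma$, define $P_\sigma^\pm$ through two equally likely types with Bernoulli outcomes:

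- Type 1 has response map $\sigma$ and outcome mean $1/2+\eta\chi(\bar a,\sigma)$.
- Type 2 has response map $\sigma^0$ and outcome mean $1/2\pm\eta\chi(\bar a,\sigma)$.

Both laws belong to $\mathcal M(\rho)$. The plus law is unconfounded, and the minus law has $\theta\equiv1/2$. Thus $B=\beta$ at both.

*Separation.* Under the minus law, $\psi=0$. Under the plus law,
$$\psi=\frac\eta2\int\chi(\bar a,\sigma)\{G(\bar a,\sigma)+G(\bar a,\sigma^0)\}\phi(\bar a)\,d\lambda.$$
Since $\chi_0=0$, its prior mean is $\eta\delta e/2$.

Group treatment paths by their shortest light prefix. Paths with no light prefix contribute a constant. The groups contribute independently, because $\sigma$ is deterministic at heavy prefixes. Each group has $\lambda$-mass less than $1/n$. Therefore
$$E_+|\psi-\eta\delta e/2|^2\le\eta^2\kappa^2C_0^2/n.\tag{10}$$

*Indistinguishability.* Reveal all types and treatment paths. Also reveal $\sigma$ on the set $S$ of prefixes visited by a type 1 subject or by at least two subjects. This information determines all observed covariates, and it has the same law under both priors.

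The set $S$ contains all ancestors of its members. The likelihood of the types and treatment paths depends on $\sigma$ only through its values on $S$. Conditionally on what was revealed, the rest of $\sigma$ is therefore still generated by $\pi$.

The unrevealed parts of the paths of distinct type 2 subjects are disjoint. All outcomes are thus conditionally independent. Type 1 outcomes have the same conditional law under both priors. For a type 2 subject $i$, the conditional means are
$$1/2\pm\eta\chi_{T_i}(\bar A_i,\sigma),\qquad T_i=\max_{j\ne i}T_{ij},$$
where $T_{ij}$ is the largest $t\le\tau$ such that subjects $i$ and $j$ share their first $t-1$ treatments.

For $|y|\le1/4$, the divergence between Bernoulli laws with means $1/2\pm y$ is at most $4y^2/(1/4-y^2)\le22y^2$. Also $\chi_{T_i}^2\le\sum_{j\ne i}\chi_{T_{ij}}^2$.

Given $\sigma$ and the types, the density of $(\bar A_i,\bar A_j)$ is at most $\kappa^2\lambda\otimes\lambda$. Under $\lambda\otimes\lambda$, the paths are independent of $\sigma$, and $P(T_{ij}\ge t\mid\bar A_i)=w_t$. Orthogonality of martingale increments now gives
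$$E[\chi_{T_{ij}}(\bar A_i,\sigma)^2]\le\kappa^2\|\chi\|_{\pi,*}^2.$$
The divergence between the two mixtures is consequently at most
$$22\kappa^2\eta^2n^2\|\chi\|_{\pi,*}^2\le22\kappa^2\varepsilon^2\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

If $\delta\sqrt n$ exceeds a sufficiently large constant, (10) and Lemma 2 give a lower bound of order $\rho\delta$. Otherwise that bound follows from (9). Combining with (9) completes the proof. ∎

## C Risk of the estimator (Proposition 1)

*Pilot.* Choose $\gamma^*\in\mathcal B$ with $\|\theta-m_{\gamma^*}\|_\infty\le\rho$. By (1), the objective of Step 1 at $\gamma^*$ has second moment $\lesssim\rho^2+1/n$. By (7) and the minimizing property, so does $|\tilde\beta-\gamma^*|$. Hence
$$E\|\theta-m_{\tilde\beta}\|_\infty^2\lesssim\rho^2+1/n.\tag{11}$$
Condition on the first half of the sample.

*Bias.* When $I_t\ne0$, the covariates $\bar L'_t$ are the first $t$ coordinates of $\sigma'(\bar a)$. Since $E[I_t\mid\sigma']=1$, the sum telescopes:
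$$E[k(\bar a,Z')\mid\sigma']=F_\tau(\bar a,\sigma').$$
With $U=E[\theta(\bar A)\phi(\bar A)]$, equation (1) yields
$$E\hat U-U=\int(\theta-m_{\tilde\beta})\phi\;E[(F_\tau-G)(\bar a,\sigma')]\,d\lambda.$$
Because $b\le\kappa$, (11) bounds the expected squared bias by a constant times $\rho^2\max_\sigma b^2+1/n$.

*Heavy part of the variance.* The factor multiplying $k$ in Step 2 is bounded, and $p\le\kappa\lambda$. We have $k_H\ge0$, $E[k_H\mid Z]\le\kappa$, and $E[k_H^2]\le\kappa^3n$.

For the remaining term in (6), put $q_t=\lambda(t^*=t\mid\bar A_{t-1})$. Then
$$\int k_H(\bar a,Z')\,d\lambda\le\kappa^2\sum_tq_t(\bar A'_{t-1}).$$
Under $\lambda$, we have $E[\sum_{u\ge t}q_u\mid\bar A_{t-1}]\le1$. It follows that
$$E\Big(\sum_tq_t\Big)^2\le2\sum_tEq_t=2.$$
Thus the heavy part has variance $\lesssim1/n$.

*Light part of the variance.* The kernel $k_L$ vanishes unless the two treatment paths share a light prefix. Given either observation, this event has probability at most $\kappa/n$. By Cauchy–Schwarz, both first-order terms in (6) are then bounded by a constant times its last term. The variance is $\lesssim\max_\sigma v(F,\sigma)/n^2$.

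The average $P_N[m_{\tilde\beta}\phi]$ has variance $\lesssim1/n$. This proves the claimed bound for $E|\hat U-U|^2$.

*Inversion.* By Chebyshev's inequality, $P_N[\phi\phi^\top]\succeq I/(2\kappa C_0)$ except with probability $O(1/n)$. On that event, the empirical version of (7) and Step 3 give
$$|\hat\beta-\beta|\lesssim|P_N[m_\beta\phi]-U|+|\hat U-U|.$$
By (2), the first term has second moment $O(1/n)$. On the exceptional event, the error is bounded by the diameter of $\mathcal B$. ∎

## D Minimax risk for every protocol (Theorem 1)

Put $x=n\rho$.

*Upper bound.* Let $D=\Delta(x)+n^{-1/2}$. Fix a distribution $\nu$ on the finite set of response maps. If $\sigma\sim\nu$ and $\bar A\sim\lambda$ are independent, the law of $(\bar A,\sigma(\bar A))$ is that of $E_\pi$ for some $\pi$. Choose $f$ with $E_\pi|G-f|+\|f\|_\pi/x\le D$.

With $w_0^{-1}=0$, summation by parts gives
$$\|f\|_\pi^2=\sum_tE_\pi[(w_t^{-1}-w_{t-1}^{-1})\operatorname{Var}_\pi(f\mid\bar A,\bar L_{t-1})].$$
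The coefficients are nonnegative. Clipping $f$ to $[0,\kappa]$ therefore increases neither this seminorm nor $|G-f|$. Clip it, and take $F_t=f_t$.

For $t\le u$, we have $E[I_tI_u\mid\sigma'=\sigma]=1/g(\bar a_{t-1}\|\bar l_{t-1})$, where $\bar l=\sigma(\bar a)$. Hence
$$v(F,\sigma)=\int\sum_{t,u>t^*}\frac{(F_t-F_{t-1})(F_u-F_{u-1})}{g(\bar a_{(t\wedge u)-1}\|\bar l_{(t\wedge u)-1})}\,d\lambda.\tag{12}$$
After averaging over $\nu$, the cross terms vanish by the martingale property. Thus $E_\nu v\le\kappa\|f\|_\pi^2\le\kappa x^2D^2$, and
$$E_\nu\Big[b(F,\sigma)+\frac{v(F,\sigma)}{x^2D}\Big]\le(1+\kappa)D.$$

The left side is convex in $F$ and linear in $\nu$, and both range over compact convex sets. The minimax theorem supplies a single $F$ for which the bracket is at most $(1+\kappa)D$ for every $\sigma$. Proposition 1 then gives $R_n(\beta,\rho)\lesssim n^{-1/2}+\rho D$, as required.

*Lower bound.* Fix $\pi$, and write $\Delta_\pi$ for the inner infimum in (3). By (9), we may assume $\rho\Delta_\pi\ge2\kappa/\sqrt n$. The minimax theorem gives
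$$\Delta_\pi=\max_{|\chi|\le1}\inf_f\{E_\pi[\chi(G-f)]+\|f\|_\pi/x\}.$$
By homogeneity, a maximizer satisfies $E_\pi[\chi f]\le\|f\|_\pi/x$ for all $f$, and $E_\pi[\chi G]=\Delta_\pi$. Taking $f=\chi_0$ shows that $\chi_0=0$. Taking $f=\sum_tw_t(\chi_t-\chi_{t-1})$ shows that $\|\chi\|_{\pi,*}\le1/x$.

It remains to remove the randomness at heavy prefixes. Set $\chi'=(\chi-\chi_{t^*})/2$, so that $|\chi'|\le1$. Since $w_t\ge1/n$ for $t\le t^*$, we have $E_\pi\chi_{t^*}^2\le n/x^2$. Therefore
$$E_\pi[\chi'G]\ge\tfrac12(\Delta_\pi-\kappa\sqrt n/x)\ge\Delta_\pi/4.$$

Generate $\sigma$ as in Section B, and condition on its values at all heavy prefixes. This produces random kernels $\pi'$ that are deterministic there and equal to $\pi$ elsewhere. Under $\pi'$, the martingale of $\chi'$ is zero through time $t^*$, and its later increments are $(\chi_t-\chi_{t-1})/2$.

Put $Q=x^2\|\chi'\|_{\pi',*}^2$. Averaged over $\pi'$, the quantity $Q$ is at most one and $E_{\pi'}[\chi'G]$ is at least $\Delta_\pi/4$. Some realization therefore satisfies
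$$E_{\pi'}[\chi'G]\ge(1+Q)\Delta_\pi/8.$$
Apply Lemma 1 to this $\pi'$ and to $\chi'/\sqrt{1+Q}$. Because the first feature is one, $\delta\ge\Delta_\pi/8$. Taking the supremum over $\pi$ proves the result. ∎

## E Explicit rate (Theorem 2)

Put $x=n\rho$ and $\mu_t=\min\{1,K^{t-1}/x^2\}$. Here $t^*$ does not depend on $\bar a$.

*Upper bound.* Let $\Gamma_t=\prod_{u\le t}\{1+\omega_ul_uz(a_u)\}\in[1/2,2]$. Let $r$ be the largest $t\le\tau$ with $K^{t-1}\le x^2$, or zero if there is none. Take $F_t=\Gamma_{t\wedge r}$.

For fixed $\sigma$ and uniform $\bar A$, the sequence $\Gamma_t$ is a martingale with respect to $\bar A_t$. Its increments are bounded by $2\omega_t$. The cross terms in (12) vanish, so
$$b^2\le4\sum_{t>r}\omega_t^2,\qquad v\le8\sum_{t\le r}\omega_t^2K^{t-1}.$$
Proposition 1 gives the upper bound.

*Lower bound.* Visits $t\le t^*$ contribute at most $1/n$ to the asserted sum. By (9), it suffices to prove a lower bound of order $\rho D$ on the root mean squared error, where $D^2=\sum_{t>t^*}\omega_t^2\mu_t>0$.

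Let $\pi$ set $L_t=1$ for $t\le t^*$ and draw independent fair signs afterward. Define
$$c_t=\omega_t\mu_t/D,\qquad\tilde\chi=\sin\Big(\sum_{t>t^*}c_tL_t\operatorname{sign}z(A_t)\Big).$$
Then $\sum_{t>t^*}c_t^2\le1$, and $\tilde\chi_0=0$ by symmetry. The martingale increments are bounded by $c_t$, so
$$\|\tilde\chi\|_{\pi,*}^2\le\sum_{t>t^*}c_t^2/K^{t-1}\le x^{-2}.$$

Independence of the signs gives
$$q(\bar a):=E_\pi[\tilde\chi G\mid\bar A=\bar a]=\Gamma_{t^*}\operatorname{Im}\prod_{t>t^*}\{\cos c_t+i\omega_t|z(a_t)|\sin c_t\}.$$
The product has modulus at least $\prod\cos c_t\ge1/2$. Its argument is
$$\vartheta=\sum_{t>t^*}\arctan\{\omega_t|z(a_t)|\tan c_t\}\le\tan(1)/2<1.$$
Since $\arctan y\ge\pi y/4$ on $[0,1]$ and $\sum\omega_tc_t=D$, we have $\sin\vartheta\ge2\vartheta/\pi\ge D/4$. Thus $q\ge D/16$.

Finally, set
$$\chi=\tilde\chi\,\frac{D}{16q(\bar a)}\,\frac{\phi(\bar a)^\top\Sigma^{-1}e}{C_0^2}.$$
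The multiplier depends only on $\bar a$ and is bounded by one in absolute value. So $\chi$ meets the conditions of Lemma 1, and $E_\pi[\chi G\phi]=De/(16C_0^2)$. ∎

## F No smoothness (Theorem 3)

*Upper bound.* Fix covariate values $l_2^0,\ldots,l_\tau^0$. Run Steps 1–3 with
$$k(\bar a,Z')=G(\bar a,(L_1',l_2^0,\ldots,l_\tau^0)).$$
This kernel is bounded, and its $L^1(\lambda)$ distance from $G(\cdot,\sigma')$ is at most $\Omega\le2$. The pilot, bias and inversion arguments of Section C apply unchanged. By (6), the variance is $O(1/n)$.

*Lower bound.* Fix $\sigma^\pm$ with the same baseline value, and write $G^\pm=G(\cdot,\sigma^\pm)$. Fix a measurable function $\chi(\bar a)$ with $|\chi|\le1$. Let $\xi(a_1)$ take independent fair signs on $M$ equal intervals, and put $\eta=\varepsilon_0\rho$.

Use two equally likely types with Bernoulli outcomes. Type 1 follows $\sigma^{\xi(a_1)}$ and has outcome mean $1/2+\eta\xi\chi$. Type 2 follows $\sigma^+$ and has outcome mean $1/2\pm\eta\xi\chi$. The plus law is unconfounded, and the minus law has $\theta\equiv1/2$.

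Under the plus prior, $\psi$ has variance $O(1/M)$ and mean $\eta u/4$, where
$$u=\int\chi(G^+-G^-)\phi\,d\bar a.$$

The law of the first treatments does not depend on $\xi$. If they occupy distinct intervals, type 2 outcomes are independent fair coins under both mixtures, and the mixtures agree. Their total variation distance is therefore at most $\kappa n^2/M$.

For $u\ne0$ and sufficiently large $M$, Lemma 2 gives risk $\gtrsim\rho|u|$ in direction $u/|u|$. Choose $\chi=\operatorname{sign}(G^+-G^-)$, so that the first coordinate of $u$ is $\int|G^+-G^-|$. Taking the supremum over $\sigma^\pm$ and using (9) proves the lower bound.

For the last assertion, choose $G^+\ne G^-$ on a set of positive measure. A nonzero polynomial vanishes only on a null set, so
$$S=\int(G^+-G^-)^2\phi\phi^\top d\bar a\tag{13}$$
is positive definite. Taking $\chi$ proportional to $(G^+-G^-)\phi^\top S^{-1}e$ makes $u$ a positive multiple of $e$ that does not depend on $n$. ∎

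## G Hölder rate (Theorem 4)

Put $q=s-1$, and write $\bar a=(x,y)$ with $x=\bar a_{s-1}$. Let $X=\bar A_{s-1}$ and
$$h=1/\lceil n^{2/(2\alpha+q)}\rceil.$$

*Upper bound.* Let $\Pi_h$ be orthogonal projection, in the variable $x$, onto piecewise polynomials of degree at most $\lfloor\max(\alpha_1,\alpha_2)\rfloor$ on cubes of side $h$. Its kernel $K_h$ is $O(h^{-q})$ and vanishes across distinct cubes. When $q=0$, take $K_h=1$.

The protocol ignores covariates after visit $s$. Therefore
$$k(\bar a,Z')=K_h(x,X')\,\frac{g((X',y)\|\bar L')}{g(X'\|\bar L'_{s-1})}$$
has mean $\Pi_hp(\bar a)$.

Let $\hat U$ be the average of $Y_i\phi(\bar A_i)k(\bar A_i,Z_j)/G(\bar A_i,\bar L_i)$ over $i\ne j$. By (1), orthogonality and Taylor approximation, its bias has norm
$$\Big|\int(I-\Pi_h)(\theta\phi)\,(I-\Pi_h)p\Big|\lesssim h^{\alpha}.$$
By (6), its variance is $O(n^{-1}+n^{-2}h^{-q})$. Step 3 and the inversion argument of Section C give the stated rate.

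*Priors.* By (9), it suffices to prove the lower bound for $2\alpha<q$ and large $n$. Choose paths $\bar l^\pm$ that differ only at visit $s$ and have $G^+\ne G^-$, where $G^\pm=G(\cdot,\bar l^\pm)$.

Let $\zeta_0$ be a nonzero smooth function with values in $[0,1]$, supported inside $(0,1)^q$. Let $\zeta(x)$ consist of one rescaled copy of $\zeta_0$ on each cube. Then
$$S_h:=\int\zeta^2(G^+-G^-)^2\phi\phi^\top d\bar a\longrightarrow\Big(\int\zeta_0^2\Big)S,$$
with $S$ as in (13). Thus $S_h^{-1}$ is bounded for large $n$.

Let $\xi(x)$ take independent fair signs on the cubes. For a small constant $\varepsilon$, define
$$\chi=\varepsilon h^{\alpha_1}\zeta\,(G^+-G^-)\,\phi^\top S_h^{-1}e.$$
Set $\iota=1$ if $\alpha_1\ge\alpha_2$, and $\iota=0$ otherwise. Use two equally likely types with Bernoulli outcomes:

- Given $x$, type 1 follows $\bar l^+$ with probability $(1+\varepsilon h^{\alpha_2}\xi\zeta)/2$, and otherwise follows $\bar l^-$. Its outcome mean is $1/2+\iota\xi\chi$.
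- Type 2 follows $\bar l^+$. Its outcome mean is $1/2\pm\xi\chi$.

These laws have
$$\theta=\frac12+\frac{\iota\pm1}{2}\xi\chi,\qquad p=\frac{3G^++G^-}{4}+\frac{\varepsilon h^{\alpha_2}}4\xi\zeta(G^+-G^-).$$
They belong to $\mathcal H$ for sufficiently large fixed $\ell$. When $\iota=1$, the plus law is unconfounded and the minus law has a correct working model.

*Separation.* The prior mean of $\psi$ is $(\iota\pm1)\varepsilon^2h^\alpha e/8$. Its variance is $O(h^{2\alpha_1+q})$. This is $o(h^{2\alpha})$, because $2\alpha_2<q$.

*Indistinguishability.* Condition on the types and on the $X_i$, whose law depends on neither $\xi$ nor the hypothesis. The cubes are then independent.

Consider a cube containing $n_1$ subjects of type 1 and $n_2$ of type 2. Write the densities of the type 1 data for $\xi=\pm1$ as $D_\pm=\bar D(1\pm u)$. Write those of the type 2 data, under the plus hypothesis, as $Q_\pm=\bar Q(1\pm v)$. After averaging over $\xi$, the two hypotheses have densities $\bar D\bar Q(1\pm uv)$.

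For $|z|\le1$,
$$z^2\le(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2.$$
The squared Hellinger distance for this cube is therefore at most
$$2H^2(D_+,D_-)\,H^2(Q_+,Q_-)\lesssim\varepsilon^4n_1n_2(h^{2\alpha_2}+\iota h^{2\alpha_1})h^{2\alpha_1}\lesssim\varepsilon^4n_1n_2h^{2\alpha}.$$

The expected sum of $n_1n_2$ over cubes is at most $\kappa n^2h^q$. By subadditivity, the squared Hellinger distance between the full mixtures is $\lesssim\varepsilon^4n^2h^{2\alpha+q}\le\varepsilon^4$.

For small $\varepsilon$, Lemma 2 gives risk $\gtrsim h^\alpha$ for $e\cdot\beta$. When $\alpha_1\ge\alpha_2$, every coherent estimand equals $\beta$ on both supports, so the same bound applies to it. ∎
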